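# Minimax estimation of the smoothness parameter of a piecewise-smooth density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for estimating the Besov smoothness parameter of a compactly supported density with finitely many separated, non-degenerate defects. Near a defect the density equals $g_0(x)+g_+(x)(x-a)_+^\alpha+g_-(x)(a-x)_+^\alpha$. The number of defects, their positions $a$, their real orders $\alpha\in[0,\bar\alpha]$ and the three functions are unknown. Let $\alpha_*$ be the smallest order. If the three functions range over a sufficiently large ball of analytic functions, the rate is $n^{-1/2}(\log n)^{3(\alpha_*+1/2)}$. For Gevrey balls of index $\sigma$ the number $3$ becomes $\sigma+2$. For Hölder balls of sufficiently high order $\beta$ the rate is $n^{-(\beta-\alpha_*)/(2\beta+1)}$. The main tool is the theory of Müntz systems.

**Mathematics Subject Classification.** 62G05, 62G07, 62G20.

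**Keywords and phrases.** Smoothness parameter, Besov spaces, minimax rate, wavelets, Müntz polynomials.

## 1. Introduction

For $1\le p\le\infty$, the smoothness parameter of $f\in L^p(\mathbb R)$ is

$$s_p^*(f)=\sup\{s>0: f\in B^s_{p\infty}\},\qquad \sup\emptyset=0. \tag{1.1}$$

We ask how accurately it can be recovered from $n$ independent observations with density $f$.

Dziedziul, Kucharska and Wolnik [7] estimated $s_2^*$ by histograms. Dziedziul and Ćmiel [6] used wavelet coefficients. They expected effective estimation to be impossible on whole Besov classes, and proved strong consistency for piecewise-smooth densities with a jump in some derivative. A test for the integer order of that jump was given in [4]. Under self-similarity conditions, the Hölder smoothness is also inferred in the construction of confidence bands [3, 8]. The error bounds for the smoothness in [3, 4] are of order $1/\log n$. This is enough to identify an integer, but it says little about a real parameter.

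We allow defects of any real order in a known interval $[0,\bar\alpha]$. Near a defect $a$,

$$f(a+x)=g_0(x)+g_+(x)x_+^\alpha+g_-(x)x_-^\alpha, \tag{1.2}$$

where $x_+^\alpha=x^\alpha\mathbb 1_{\{x>0\}}$ and $x_-^\alpha=(-x)_+^\alpha$. We assume that $f$ has compact support, that the defects are separated and non-degenerate, and that all the smooth parts have Hölder regularity greater than $\bar\alpha+1/p$ (Definition 2.1). Then $s_p^*=\alpha_*+1/p$, where $\alpha_*$ is the smallest order. Put

$$r_n(\alpha)=\begin{cases} n^{-(\beta-\alpha)/(2\beta+1)} & \text{if } g_0,g_\pm \text{ lie in a Hölder ball of order }\beta,\\[2pt] n^{-1/2}(\log n)^{(\sigma+2)(\alpha+1/2)} & \text{if they lie in a Gevrey ball of index }\sigma\ge1.\end{cases} \tag{1.3}$$

Our main result is that **$r_n(\alpha_*)$ is the minimax rate for $s_p^*$**, locally at every value of $\alpha_*$, when the ball is sufficiently large (Theorems 4.2 and 5.2). For analytic pieces ($\sigma=1$) and $p=2$ the rate is

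$$\frac{(\log n)^{3s_2^*}}{\sqrt n}.$$

The number $3$ has a simple origin. The even part of (1.2) is a series in the powers $x^{2k}$ and $x^{\alpha+k}$, and the odd part is similar. These exponents have density $3/2$. Combinations of powers with exponents of density $D$, up to degree $K$, can imitate a change of $\alpha$ everywhere on $[0,1]$ except at distances of order $K^{-2D}$ from the origin. Analyticity permits $K\asymp\log n$, so the order must be read at the scale $(\log n)^{-3}$.

We also prove three complements.

- In the Gevrey case the studentized estimator is asymptotically normal, provided the smallest order occurs at one defect only and $f$ is bounded away from zero near it (Theorem 4.3).
- One can adapt to $\beta$ and $\sigma$ in compact ranges at the cost of replacing $n$ by $n/\log n$. In the Hölder scale this cost is necessary (Theorems 4.4 and 5.2).
- At an edge of the support, with one Gevrey function in (1.2), the minimax rate for the order is $n^{-1/2}(\log n)^{(\sigma+1)(\alpha+1)/2}$ (Theorem 6.1).

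Work on cusps has mostly concerned their position; see Wang [18] and Raimondo [15], whose use of large wavelet coefficients we follow in a preliminary step. Döring and Jensen [5] estimate position and order in a parametric regression model. The closest semiparametric results that we know concern other exponents. Hall and Welsh [10] found polynomial optimal rates for an index of regular variation. Iouditsky, Moulines and Soulier [13] obtained the optimal rate $\sqrt{\log n/n}$ for a long-memory parameter with an analytic nuisance function. In both problems the singular point is known and the nuisance is multiplicative. Our Hölder rate is of the Hall–Welsh type. We know of no earlier counterpart of the second line of (1.3).

Section 2 defines the classes and computes their smoothness parameter. Section 3 constructs kernels which annihilate the expansion of (1.2) and are insensitive to small errors in $a$. The estimator is studied in Section 4 and the lower bounds are proved in Section 5. Section 6 treats the edge of the support.

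## 2. The smoothness parameter

Fix numbers

$$1\le p\le\infty,\quad \bar\alpha>0,\quad \bar\alpha+1/p<\beta_0\le\beta_1,\quad \sigma_1\ge1,\quad 0<\Delta\le 1/4,\quad L\ge1.$$

A function $g$ on an interval belongs to $\mathcal H_\beta$ if, with $\ell=\lceil\beta\rceil-1$,

$$\max_{0\le k\le \ell}\|g^{(k)}\|_\infty\le L,\qquad |g^{(\ell)}(x)-g^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}.$$

It belongs to $\mathcal G_\sigma$ if $\|g^{(k)}\|_\infty\le L^{k+1}k!^\sigma$ for all $k\ge0$. The letter $\mathcal B$ denotes one of the balls $\mathcal H_\beta$, $\beta_0\le\beta\le\beta_1$, or $\mathcal G_\sigma$, $1\le\sigma\le\sigma_1$.

In Sections 2–4, the constants $c,C>0$ and the symbols $O$, $o$, $\asymp$ depend only on the numbers above and on fixed auxiliary choices, unless a single density is being considered.

**Definition 2.1.** A density $f$ supported in $[-1,1]$ belongs to $\mathcal F(\mathcal B)$ if there are $m\ge1$ points $a_1<\dots<a_m$ in $[-1,1]$, at least $4\Delta$ apart, and orders $\alpha_i\in[0,\bar\alpha]$ with the following properties.

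1. $f\in\mathcal H_{\beta_0}$ on every interval disjoint from $\bigcup_i(a_i-\Delta,a_i+\Delta)$.
2. For each defect $(a,\alpha)=(a_i,\alpha_i)$, formula (1.2) holds for $|x|\le2\Delta$, with $g_0,g_+,g_-\in\mathcal B$ on that interval.
3. The numbers $c_\pm=g_\pm(0)$ satisfy $|c_+-e^{i\pi\alpha}c_-|\ge1/L$.

We write $\alpha_*=\min_i\alpha_i$.

**Remark 2.2.** For an integer $\alpha$, the quantity in condition 3 is the size of the jump of $f^{(\alpha)}/\alpha!$. So this condition extends the one in Corollary 3.3 of [6]. It excludes false defects such as $|x|^2$. For suitable constants, $\mathcal F(\mathcal G_1)$ contains any given spline density or bounded Beta density on $[-1,1]$.

Put $\eta=\min(1,\beta_0-\bar\alpha)$ and $H(x)=c_+x_+^\alpha+c_-x_-^\alpha$. We have $\|f\|_\infty\le2L$, and Taylor's formula gives

$$f(a+x)=Q(x)+H(x)+O(|x|^{\alpha+\eta}),\qquad |x|\le2\Delta, \tag{2.1}$$

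where $Q$ is a polynomial of degree less than $\beta_0$.

Let $\psi$ be a wavelet of an $r$-regular multiresolution analysis, $r>\beta_0$, supported in $[0,S]$. It is orthogonal to polynomials of degree at most $r$. Define

$$W_bf(t)=\int f(t+by)\psi(y)\,dy .$$

**Lemma 2.3.** *Let $f\in\mathcal F(\mathcal B)$ and $0<b\le c$. If $|t|\le2$ and $(a,\alpha)$ is a defect nearest to $t$, then*

$$|W_bf(t)|\le Cb^\alpha(1+|t-a|/b)^{\alpha-\beta_0}. \tag{2.2}$$

*For every defect,*

$$\max_{|t-a|\le Cb}|W_bf(t)|\ge cb^\alpha. \tag{2.3}$$

*Proof.* Put $d=|t-a|\le3$. The right side of (2.2) dominates $b^{\beta_0}$. This accounts for all of $f$ when $d>3\Delta/2$, and for $g_0$ otherwise.

If $d\le2Sb$, the other two terms of (1.2) are $O(b^\alpha)$ on the range of integration. If $2Sb<d\le3\Delta/2$, the functions $y\mapsto g_\pm(dy)|y|^\alpha$ have bounded $\beta_0$-Hölder norms on the relevant part of $\{1/2\le|y|\le3/2\}$. They therefore contribute $O(d^\alpha(b/d)^{\beta_0})$. This proves (2.2).

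By (2.1), for bounded $u$,

$$b^{-\alpha}W_bf(a+bu)=\int H(u+y)\psi(y)\,dy+O(b^\eta).$$

On $(0,\infty)$ the distributional Fourier transform of $H$ equals

$$\Gamma(\alpha+1)(i\xi)^{-\alpha-1}(c_+-e^{i\pi\alpha}c_-),$$

which does not vanish. The Fourier transform of $\psi$ is a nonzero entire function. Hence the last integral is nonzero for some $u$. For fixed $u$ it is continuous in $(\alpha,c_+,c_-)$, and these parameters range over a compact set. A finite covering gives (2.3). □

**Theorem 2.4.** *If $f\in\mathcal F(\mathcal B)$, then $s_p^*(f)=\alpha_*+1/p$.*

*Proof.* The wavelet coefficients of $f$ are $d_{jk}=2^{-j/2}W_{2^{-j}}f(k2^{-j})$. For $0<s<r$, the norm of $B^s_{p\infty}$ is equivalent to $\|f\|_p+\sup_{j\ge0}2^{j(s+1/2-1/p)}\|d_{j\cdot}\|_p$; see [11], Chapter 9.

Since $\beta_0-\bar\alpha>1/p$, (2.2) gives $\|d_{j\cdot}\|_p\le C2^{-j(\alpha_*+1/2)}$. Thus $s_p^*\ge\alpha_*+1/p$.

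Conversely, let $f\in B^s_{p\infty}$ with $s<r$. The Besov norm is translation invariant, so $\sup_t|W_{2^{-j}}f(t)|\le C_f2^{-j(s-1/p)}$. By (2.3), $s\le\alpha_*+1/p$. □

## 3. Müntz kernels

We need kernels that annihilate a growing number of powers while their shape stays under control. We prescribe the zeros of their Mellin transforms by a Blaschke product. This idea comes from the classical proof of the Müntz–Szász theorem ([16], Chapter 15).

Fix an integer $J\ge2$ and put

$$A=J+\lceil\beta_1\rceil+2,\qquad k_0=2A+1,\qquad \Theta=[-1,\bar\alpha+1].$$

There are three types of kernel, $\nu\in\{0,1,+\}$. We set $q=3$ for $\nu\in\{0,1\}$ and $q=2$ for $\nu=+$. The last type is used only in Section 6.

**Lemma 3.1.** *For every integer $K>k_0$ and every $\theta\in\Theta$ there is a real function $v=v_{\nu,\theta}\in C^J(\mathbb R)$ supported in $[-K^q,K^q]$. It is even if $\nu=0$, odd if $\nu=1$, and zero on $(-\infty,0]$ if $\nu=+$. With constants independent of $K$ and $\theta$, it has the following properties.*

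*(a) $\|v\|_2\ge c$, and for $0\le i\le2$, $0\le l\le J$,*

$$|\partial_\theta^iv^{(l)}(y)|\le C|y|^{-l-1/2}\min(|y|^A,|y|^{-A}).$$

*(b) The function $V_\theta(z)=\int_0^\infty v(y)y^z\,dy$ vanishes at $z=\theta+k$ for all integers $-J\le k<K$. If $\nu\in\{0,1\}$, then $v$ is orthogonal to polynomials of degree less than $K$.*

*(c) For $\alpha\in[0,\bar\alpha]$, the numbers $U_\nu=\partial_\theta V_\theta(\alpha)|_{\theta=\alpha}$ satisfy*

$$|U_0|\asymp|\sin(\pi\alpha/2)|,\qquad |U_1|\asymp|\cos(\pi\alpha/2)|,\qquad |U_+|\asymp1.$$

*Proof.* Consider the list of exponents $\theta+k$, $-J\le k<K$. If $\nu\in\{0,1\}$, add the integers $0\le k<K$ with $k\equiv\nu \pmod 2$. Repetitions are allowed. Let $\Lambda'$ consist of the entries with $k<k_0$, and $\Lambda''$ of the others.

Take a nonzero smooth function $\varphi\ge0$ supported in $[1/2,1]$, and let $\Phi(z)=\int\varphi(y)y^z\,dy$. Integration by parts shows that $\Phi$ decays faster than any power of $|z|$ on $\operatorname{Re}z\ge-A-1$. Define

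$$V_\theta(z)=\Phi(z)B(z)\prod_{\lambda\in\Lambda'}(\lambda-z),\qquad B(z)=K^{q(z+1/2)}\prod_{\lambda\in\Lambda''}\frac{\lambda-z}{\lambda+z+1}. \tag{3.1}$$

Write $\omega=z+1/2$, $x=\operatorname{Re}\omega$ and $\mu=\lambda+1/2$. For $\lambda\in\Lambda''$ we have $\mu\ge2A$. In the strip $|x|\le A$,

$$\log\Big|\frac{\mu-\omega}{\mu+\omega}\Big|=-\operatorname{artanh}\frac{2\mu x}{\mu^2+|\omega|^2}=-\frac{2\mu x}{\mu^2+|\omega|^2}+O(\mu^{-3}),$$

because the argument of artanh has modulus at most $4/5$. Moreover,

$$\sum_{\Lambda''}\frac1\mu=\frac q2\log K+O(1),\qquad 0\le\sum_{\Lambda''}\Big(\frac1\mu-\frac{\mu}{\mu^2+|\omega|^2}\Big)\le C\log(2+|\omega|).$$

The terms in $\log K$ cancel, and we obtain

$$\big|\log|B(z)|\big|\le C\log(2+|\omega|),\qquad |x|\le A. \tag{3.2}$$

In the same strip $|\mu\pm\omega|\ge\mu/2$. The first two $\theta$-derivatives of the logarithm of a factor of $B$ are therefore $O(|\omega|\mu^{-2})$ and $O(\mu^{-2})$. It follows that $\partial_\theta^iV_\theta$, $i\le2$, decays faster than any power in the strip, uniformly in $K$ and $\theta$.

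For $y>0$ put

$$v(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=-1/2}V_\theta(z)y^{-z-1}\,dz,$$

and extend $v$ to $\mathbb R$ according to its type. The function is real because $V_\theta(\bar z)=\overline{V_\theta(z)}$. Differentiating and moving the line to $x=\pm A$ gives the bound in (a). That bound also shows that the extension is $C^J$.

On the line $x=0$ we have $|B|=1$. By Plancherel's theorem, $\|v\|_2$ does not depend on $K$. It is positive and continuous in $\theta$, which completes (a).

For $x\ge0$ we have $|B(z)|\le K^{qx}$. Moving the line to $x\to+\infty$ shows that $v(y)=0$ for $y>K^q$. By Mellin inversion and analytic continuation, (3.1) is the Mellin transform of $v$ on the whole half-plane $x>-A$. Its zeros, together with the parity of $v$, give (b).

Finally, differentiating the factor $\theta-z$ in (3.1) gives, for $\nu\in\{0,1\}$,

$$U_\nu=\Phi(\alpha)B(\alpha)\prod_{\substack{-J\le k<k_0\\k\ne0}}k\ \prod_{\substack{0\le k<k_0\\k\equiv\nu\ (2)}}(k-\alpha).$$

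For $\nu=+$ the last product is absent. Now $\Phi(\alpha)\asymp1$, and $|B(\alpha)|\asymp1$ by (3.2). The modulus of the last product is comparable to $\operatorname{dist}(\alpha,2\mathbb Z+\nu)$. This proves (c). □

For a scale $h>0$ define

$$w_{\nu,\theta,t}(x)=h^{-1/2}v_{\nu,\theta}\Big(\frac{x-t}h\Big),\qquad \varepsilon(h)=\begin{cases}h^\beta,&\mathcal B=\mathcal H_\beta,\\ (LK^{\sigma+2}h)^K,&\mathcal B=\mathcal G_\sigma.\end{cases}$$

The next lemma says that $\theta\mapsto\int w_{\nu,\theta,t}f$ almost vanishes at the true order, and has a nonzero slope there for at least one parity.

**Lemma 3.2.** *Let $(a,\alpha)$ be a defect of $f\in\mathcal F(\mathcal B)$. Let $\nu\in\{0,1\}$, $h\le\Delta K^{-3}$ and $t=a+\tau h$ with $|\tau|\le1$. Then*

$$\Big|\int w_{\nu,\alpha,t}f\Big|\le Ch^{1/2}\big(\varepsilon(h)+|\tau|^J\big), \tag{3.3}$$

$$\int\partial_\theta w_{\nu,\theta,t}\,f=h^{\alpha+1/2}\big(D_\nu+O(|\tau|+|\theta-\alpha|+h^\eta)\big). \tag{3.4}$$

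*Here $D_\nu=(c_++(-1)^\nu c_-)U_\nu$, and $|D|^2=D_0^2+D_1^2\asymp1$.*

*Proof.* The integral in (3.3) equals $h^{1/2}\int v_{\nu,\alpha}(y-\tau)f(a+hy)\,dy$. By Taylor's formula in $\tau$ and Lemma 3.1(a), it is

$$h^{1/2}\sum_{l<J}\frac{(-\tau)^l}{l!}\int v_{\nu,\alpha}^{(l)}(y)f(a+hy)\,dy+O(h^{1/2}|\tau|^J). \tag{3.5}$$

For $z\ge0$, integration by parts gives

$$\int_0^\infty v_{\nu,\alpha}^{(l)}(y)y^z\,dy=(-1)^lz(z-1)\cdots(z-l+1)V_\alpha(z-l).$$

Thus $v_{\nu,\alpha}^{(l)}$ annihilates $y_\pm^{\alpha+k}$ for $0\le k<K$. It also annihilates polynomials of degree less than $K$. Consequently, in (3.5) we may subtract from $g_0,g_+,g_-$ any polynomials of degree less than $K$.

We subtract their Taylor polynomials. In the Hölder case what remains of $f(a+hy)$ is $O(|hy|^\beta)$. In the Gevrey case, for $|y|\le K^3$, it is at most

$$2L^{K+1}K!^{\sigma-1}(K^3h)^K\le2L\,\varepsilon(h).$$

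Now (3.3) follows from Lemma 3.1(a).

For (3.4), insert (2.1); the support of the kernel lies in $[a-2\Delta,a+2\Delta]$. The polynomial $Q$ contributes nothing, since it is annihilated for every $\theta$. The remainder contributes $O(h^{\alpha+\eta+1/2})$. By Lemma 3.1(a), the contribution of $H$ is

$$h^{\alpha+1/2}\int\partial_\theta v_{\nu,\theta}(y-\tau)H(y)\,dy=h^{\alpha+1/2}\big(D_\nu+O(|\tau|+|\theta-\alpha|)\big).$$

The last assertion follows from Lemma 3.1(c), condition 3 of Definition 2.1 and the identity

$$(c_++c_-)^2\sin^2\frac{\pi\alpha}2+(c_+-c_-)^2\cos^2\frac{\pi\alpha}2=|c_+-e^{i\pi\alpha}c_-|^2.\qquad\square$$

## 4. Estimation

Let $X_1,\dots,X_n$ be independent with density $f$. Write $\mathbb P_nu=n^{-1}\sum_iu(X_i)$ and $\mathbb Pu=\int uf$. Fix $\bar\alpha<\gamma<\gamma'<\beta_0$ and put

$$b=n^{-1/(2\gamma'+1)},\qquad h_0=n^{-1/(2\beta_0+1)},\qquad K=\lceil\log n\rceil.$$

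Then $b/h_0=n^{-\kappa}$ for some $0<\kappa<1$. We use the kernels of Section 3 with a fixed $J\ge\max(2,1/\kappa)$. All statements below are for sufficiently large $n$.

**Step 1.** Let $\hat W(t)=b^{-1}\mathbb P_n\psi((\cdot-t)/b)$. Divide the set $\{t\in[-2,2]:|\hat W(t)|\ge b^\gamma\}$ into clusters by cutting at the gaps longer than $\Delta$. In each cluster let $\tilde a$ be the smallest maximizer of $|\hat W|$. Let $\tilde\alpha$ be the point of $[0,\bar\alpha]$ nearest to $\log|\hat W(\tilde a)|/\log b$. This is a local, translation invariant version of the estimator of [6] with $p=\infty$.

**Step 2.** Given $h\in[h_0,\Delta K^{-3}]$, put for each cluster

$$\hat T_\nu(\theta)=\mathbb P_nw_{\nu,\theta,\tilde a},\qquad \hat M(\theta)=\sum_{\nu=0}^1\hat T_\nu'(\tilde\alpha)\,\hat T_\nu(\theta).$$

Let $\hat\alpha(h)$ be the smallest zero of $\hat M$ in $I=\{\theta:|\theta-\tilde\alpha|\le(\log n)^{-1/2}\}$. If there is no zero, let $\hat\alpha(h)=\tilde\alpha$.

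The estimator $\hat s(h)$ is $1/p$ plus the minimum of $\hat\alpha(h)$ over the clusters. If there is no cluster, we set $\hat s(h)=1/p$.

Call $h\in[h_0,\Delta K^{-3}]$ *admissible* if $h^{1/2}\varepsilon(h)\le\sqrt{\log n/n}$.

**Proposition 4.1.** *For $f\in\mathcal F(\mathcal B)$ there is an event $\Omega_n$ with $\mathrm P(\Omega_n^c)\le Cn^{-2}$ on which the following holds. The clusters correspond one-to-one to the defects, and for each defect*

$$|\tilde a-a|\le Cb,\qquad |\tilde\alpha-\alpha|\le C/\log n. \tag{4.1}$$

*For every admissible $h$, with $\xi_\nu=(\mathbb P_n-\mathbb P)w_{\nu,\alpha,a}$,*

$$\hat\alpha(h)-\alpha=-h^{-\alpha-1/2}\sum_{\nu=0}^1\Big(\frac{D_\nu}{|D|^2}+o(1)\Big)\Big(\xi_\nu+O\big(h^{1/2}\varepsilon(h)+n^{-(1+\kappa)/2}\big)\Big), \tag{4.2}$$

$$|\hat\alpha(h)-\alpha|\le Ch^{-\alpha-1/2}\sqrt{\log n/n}\le n^{-c}. \tag{4.3}$$

*Proof.* Consider the functions

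$$b^{-1/2}\psi\Big(\frac{\cdot-t}b\Big),\quad w_{\nu,\theta,t},\quad \partial_\theta w_{\nu,\theta,t},\quad h\,\partial_tw_{\nu,\theta,t},\quad h^{1/2}w_{\nu,\theta,t}w_{\nu',\theta,t},$$

where $|t|\le2$, $\theta\in\Theta$ and $h_0\le h\le1$. By Lemma 3.1(a), they have bounded $L^2$ norms, and their supremum norms are at most $Cb^{-1/2}\le C\sqrt{n/\log n}$. In supremum norm they are Lipschitz in $(t,\theta,h)$ with constant $n^C$.

Bernstein's inequality on a net of polynomial size now shows that, with probability at least $1-Cn^{-2}$, every such function $u$ satisfies

$$|(\mathbb P_n-\mathbb P)u|\le C\sqrt{\log n/n}.$$

This event is $\Omega_n$, and we work on it.

We have $\sup_t|\hat W(t)-W_bf(t)|\le Cb^{\gamma'}\sqrt{\log n}=o(b^\gamma)$. Since $\gamma<\beta_0$, (2.2) shows that each selected point is within $o(1)$ of a defect. Since $\gamma>\bar\alpha$, (2.3) shows that each defect has a selected point within distance $Cb$. So the clusters correspond to the defects. At the maximizer, $|W_bf(\tilde a)|\ge cb^\alpha$. By (2.2), $|\tilde a-a|\le Cb$ and $|\hat W(\tilde a)|\asymp b^\alpha$. This is (4.1).

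In particular, $\tau=(\tilde a-a)/h=O(n^{-\kappa})$. Also $h^{-\alpha-1/2}n^{-1/2}\le n^{-(\beta_0-\bar\alpha)/(2\beta_0+1)}$. Hence (3.4) gives, uniformly for $\theta\in I$,

$$\hat T_\nu'(\theta)=h^{\alpha+1/2}(D_\nu+o(1)),\qquad \hat M'(\theta)=h^{2\alpha+1}(|D|^2+o(1)). \tag{4.4}$$

Next,

$$\hat T_\nu(\alpha)=\xi_\nu+(\mathbb P_n-\mathbb P)(w_{\nu,\alpha,\tilde a}-w_{\nu,\alpha,a})+\mathbb Pw_{\nu,\alpha,\tilde a}.$$

The second term is $O(|\tau|\sqrt{\log n/n})$, by the bound for $h\,\partial_tw$. The third is $O(h^{1/2}\varepsilon(h)+n^{-1})$, by (3.3) and $J\kappa\ge1$.

For admissible $h$ we get $|\hat M(\alpha)|\le Ch^{\alpha+1/2}\sqrt{\log n/n}$. By (4.1) and (4.4), $\hat M$ has exactly one zero in $I$, and this zero satisfies (4.3). The mean value theorem gives (4.2). □

Choose

$$h_n=n^{-1/(2\beta+1)}\ \text{ for }\mathcal H_\beta,\qquad h_n=\min\big(\Delta,(eL)^{-1}\big)K^{-\sigma-2}\ \text{ for }\mathcal G_\sigma.$$

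In the first case $h_n^{1/2}\varepsilon(h_n)=n^{-1/2}$. In the second, $\varepsilon(h_n)\le1/n$. In both, $n^{-1/2}h_n^{-\alpha-1/2}\asymp r_n(\alpha)$.

**Theorem 4.2.** *For every $f\in\mathcal F(\mathcal B)$,*

$$\mathbf E|\hat s(h_n)-s_p^*(f)|\le C\,r_n(\alpha_*(f)).$$

*Proof.* By (4.2), on $\Omega_n$ the estimates of the individual orders satisfy

$$|\hat\alpha_i-\alpha_i|\le Zh_n^{-\alpha_i-1/2},\qquad Z=C\Big(n^{-1/2}+\sum_{i,\nu}|\xi_{\nu,i}|\Big).$$

The number of defects is bounded and $\mathbf E\xi_{\nu,i}^2\le C/n$. So $\mathbf EZ\le Cn^{-1/2}$.

By (4.3), an index minimizing $\hat\alpha_i$ has $\alpha_i\le\alpha_*+2n^{-c}$. For such an index, $h_n^{-\alpha_i}\le2h_n^{-\alpha_*}$. Therefore

$$|\min_i\hat\alpha_i-\alpha_*|\le2Zh_n^{-\alpha_*-1/2}\quad\text{on }\Omega_n. \tag{4.5}$$

The estimator is bounded, so $\Omega_n^c$ contributes $O(n^{-2})$ to the risk. Theorem 2.4 finishes the proof. □

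For Gevrey pieces the bias is negligible at the optimal rate. Take the cluster at which $\hat\alpha=\hat\alpha(h_n)$ is smallest, and put

$$\hat w=\sum_\nu\hat T_\nu'(\tilde\alpha)w_{\nu,\hat\alpha,\tilde a},\qquad \widehat{\mathrm{se}}=\frac{(\mathbb P_n\hat w^2/n)^{1/2}}{|\hat M'(\hat\alpha)|}.$$

If this is undefined or zero, put $\widehat{\mathrm{se}}=1$.

**Theorem 4.3.** *Fix $f\in\mathcal F(\mathcal G_\sigma)$. Suppose that $\alpha_*$ is attained at exactly one defect, and that $f$ is bounded away from zero near this defect. Then*

$$\frac{\hat s(h_n)-s_p^*(f)}{\widehat{\mathrm{se}}}\xrightarrow{d}N(0,1),$$

*and $\widehat{\mathrm{se}}\asymp r_n(\alpha_*)$ with probability tending to one.*

*Proof.* By (4.3), on $\Omega_n$ the correct defect $(a,\alpha)$ is eventually selected. Put $w^0=\sum_\nu D_\nu w_{\nu,\alpha,a}$. By (4.2),

$$\hat\alpha-\alpha=-h_n^{-\alpha-1/2}|D|^{-2}\big((\mathbb P_n-\mathbb P)w^0+o_{\mathrm P}(n^{-1/2})\big).$$

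The even and odd kernels are orthogonal, so $\|w^0\|_2\asymp1$. By Lemma 3.1(a), the $L^2$ norm of $w^0$ outside any fixed neighbourhood of $a$ tends to zero. Hence $\mathbb P(w^0)^2\asymp1$. Also $\mathbb Pw^0\to0$ by (3.3), and $\|w^0\|_\infty=o(\sqrt n)$. Lindeberg's theorem gives

$$\frac{\sqrt n\,(\mathbb P_n-\mathbb P)w^0}{(\mathbb P(w^0)^2)^{1/2}}\xrightarrow{d}N(0,1).$$

On $\Omega_n$, (4.1), (4.3), (4.4) and Lemma 3.1(a) imply $\|h_n^{-\alpha-1/2}\hat w-w^0\|_2\to0$. The bound for products of kernels in the definition of $\Omega_n$ then gives $h_n^{-2\alpha-1}\mathbb P_n\hat w^2=\mathbb P(w^0)^2+o(1)$. By (4.4),

$$\widehat{\mathrm{se}}=(1+o(1))\,h_n^{-\alpha-1/2}|D|^{-2}\big(\mathbb P(w^0)^2/n\big)^{1/2}.$$

Both assertions follow. □

When $\beta$ or $\sigma$ is unknown we use Lepski's method [14], in the form of intersecting intervals [9].

**Theorem 4.4.** *There is an estimator $\hat s^{\rm ad}$, depending on the fixed numbers of Section 2 but not on the choice of $\mathcal B$, such that for every $\mathcal B$ and every $f\in\mathcal F(\mathcal B)$,*

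$$\mathbf E|\hat s^{\rm ad}-s_p^*(f)|\le C\,r_{n/\log n}(\alpha_*(f)).$$

*Almost surely, the error satisfies the same bound for all large $n$.*

*Proof.* Use the grid $h=2^jh_0\le\Delta K^{-3}$, $j\ge0$. For each cluster let $I_h$ be the closed interval with centre $\hat\alpha(h)$ and radius $C_0h^{-\tilde\alpha-1/2}\sqrt{\log n/n}$. Take the largest grid point $h$ for which $\bigcap_{h'\le h}I_{h'}$ is nonempty, and estimate the order by the smallest point of this intersection. Minimize over the clusters and add $1/p$.

By (4.1), $h^{-\tilde\alpha}\asymp h^{-\alpha}$ on $\Omega_n$. So for large $C_0$, (4.3) gives $\alpha\in I_h$ for every admissible $h$. The admissible grid points form an initial segment; let $h^*$ be the last one. Both $\alpha$ and its estimate lie in $I_{h^*}$. As in (4.5), the error on $\Omega_n$ is at most

$$C(h^*)^{-\alpha_*-1/2}\sqrt{\log n/n}.$$

For $\mathcal H_\beta$ we have $h^*\asymp(\log n/n)^{1/(2\beta+1)}$. For $\mathcal G_\sigma$ we have $h^*\ge cK^{-\sigma-2}$. The estimator is bounded and $\mathrm P(\Omega_n^c)\le Cn^{-2}$. This gives the risk bound, and the Borel–Cantelli lemma gives the last assertion. □

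## 5. Lower bounds

The first lemma is Müntz's formula for the distance from a power to a span of other powers ([1], Section 4.2), together with a bound on the coefficients.

**Lemma 5.1.** *Let $0\le\alpha<\alpha'=\alpha+\delta\le\bar\alpha$, $K\ge2$ and $\Lambda=\{\alpha,\dots,\alpha+K-1\}\cup E$. Assume that one of the following holds.*

- *$E=\emptyset$. In this case put $q=2$ and $\rho=1$.*
- *$E$ is the set of integers of one parity in $[0,K)$. In this case put $q=3$ and $\rho=\operatorname{dist}(\alpha,\mathbb Z)$.*

*If $\delta<\rho$, there is a function $F(x)=x^{\alpha'}-x^\alpha+\sum_{\lambda\in\Lambda}e_\lambda x^\lambda$ with*

$$\sum_\lambda|e_\lambda|\le\delta C^K/\rho,\qquad \|F\|_{L^2[0,1]}\le C\delta K^{-q(\alpha+1/2)},$$

*where $C$ depends only on $\bar\alpha$.*

*Proof.* Expand in partial fractions:

$$\mathcal M(z)=\frac1{z+\alpha'+1}\prod_{\lambda\in\Lambda}\frac{(z-\lambda)(\alpha'-\lambda)}{(z+\lambda+1)(\alpha'+\lambda+1)}=\frac1{z+\alpha'+1}+\sum_{\lambda\in\Lambda}\frac{c_\lambda}{z+\lambda+1}.$$

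Put $F=x^{\alpha'}+\sum c_\lambda x^\lambda$. Then $\int_0^1F(x)x^z\,dx=\mathcal M(z)$, which vanishes on $\Lambda$. Therefore

$$\|F\|_2=\mathcal M(\alpha')^{1/2}=\frac1{\sqrt{2\alpha'+1}}\prod_{\lambda\in\Lambda}\frac{|\alpha'-\lambda|}{\alpha'+\lambda+1}.$$

All factors are at most $1$, and the one with $\lambda=\alpha$ is at most $\delta$. A factor with $\lambda>\alpha'$ is at most $\exp(-(2\alpha'+1)/(\lambda+\alpha'+1))$. Since $\sum_{\lambda>\alpha'}(\lambda+\alpha'+1)^{-1}\ge\frac q2\log K-C$, the norm bound follows.

For $\lambda\ne\alpha$, the residue formula gives

$$|c_\lambda|=\frac{2\lambda+1}{\alpha'+\lambda+1}\prod_{\mu\in\Lambda\setminus\{\lambda\}}\frac{(\lambda+\mu+1)\,|\alpha'-\mu|}{|\lambda-\mu|\,(\alpha'+\mu+1)}\le2\delta\prod_{\mu\ne\lambda}\frac{\lambda+\mu+1}{|\lambda-\mu|}.$$

The smallest distance $|\lambda-\mu|$ is at least $\rho$. The $j$th smallest is at least $(j-1)/4$, because $\Lambda$ is a union of at most two progressions with steps at least $1$. With $N=\#\Lambda\in[K,2K]$, the last product is at most

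$$\frac{(CK)^{N-1}4^{N-2}}{\rho\,(N-2)!}\le C_1^K/\rho.$$

Finally, $\mathcal M(\alpha)=0$ gives $|c_\alpha+1|\le\delta+C\sum_{\lambda\ne\alpha}|c_\lambda|$. Take $e_\alpha=c_\alpha+1$ and $e_\lambda=c_\lambda$ otherwise. □

For $\alpha_0\in[0,\bar\alpha]$ let

$$\mathcal F_n(\mathcal B,\alpha_0)=\{f\in\mathcal F(\mathcal B):|\alpha_*(f)-\alpha_0|\le1/\log n\}.$$

On this set $r_n(\alpha_*)\asymp r_n(\alpha_0)$. From now on, constants may also depend on the particular $\beta$ or $\sigma$.

**Theorem 5.2.** *Let $\alpha_0\in[0,\bar\alpha]$, and let $L$ be sufficiently large in terms of $\bar\alpha$, $\beta_0$, $\Delta$ and the indices of the balls involved.*

*(i) For $\mathcal B=\mathcal H_\beta$ or $\mathcal G_\sigma$ and all large $n$,*

$$\inf_{\hat s}\ \sup_{f\in\mathcal F_n(\mathcal B,\alpha_0)}\mathbf E|\hat s-s_p^*(f)|\ge c\,r_n(\alpha_0).$$

*(ii) Let $\beta'>\beta$, and let $r_n$ be the rate for $\mathcal H_\beta$. Suppose that an estimator has maximal risk $O(n^{-\epsilon}r_n(\alpha_0))$ on $\mathcal F_n(\mathcal H_{\beta'},\alpha_0)$ for some $\epsilon>0$. Then, for large $n$, its maximal risk on $\mathcal F_n(\mathcal H_\beta,\alpha_0)$ is at least $c_\epsilon\, r_{n/\log n}(\alpha_0)$.*

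**Remark 5.3.** By Theorem 4.2 and part (i), the local minimax risk is of order $r_n(\alpha_0)$. The minimax risk over all of $\mathcal F(\mathcal B)$ is of order $r_n(\bar\alpha)$. In particular, the rate $n^{-1/2}$ is unattainable even for analytic pieces.

Since $(\beta-\alpha_0)/(2\beta+1)$ increases strictly with $\beta$, part (ii) shows that the logarithm in Theorem 4.4 is necessary in the Hölder scale. We do not claim that it is necessary in the Gevrey scale.

*Proof.* Choose $\alpha=\alpha_n$ with $\operatorname{dist}(\alpha,\mathbb Z)\ge1/(4\log n)$ and

$$\Big[\alpha,\alpha+\frac1{4\log n}\Big]\subset[0,\bar\alpha]\cap\Big[\alpha_0-\frac1{\log n},\alpha_0+\frac1{\log n}\Big].$$

We put $\alpha'=\alpha+\delta$, where $\delta$ will be polynomially small in $n$. Choose $\nu\in\{0,1\}$ with $\operatorname{dist}(\alpha_0,2\mathbb Z+\nu)\ge1/2$, and write $[x]^\lambda=(\operatorname{sgn}x)^\nu|x|^\lambda$. For large $n$,

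$$|1-(-1)^\nu e^{i\pi\lambda}|\ge1,\qquad\lambda\in\{\alpha,\alpha'\}. \tag{5.1}$$

Fix an integer $m_0>\beta_0$. Our two densities are $f_j=(1-x^2)_+^{m_0}u_j/Z_j$, where $Z_j$ is the normalizing constant and

$$u_1=3+[x]^{\alpha'},\qquad u_0=u_1-\zeta G.$$

The cutoff $0\le\zeta\le1$ and the function $G$ are chosen below. They will satisfy $|\zeta G|\le3/2$ on $[-1,1]$. Hence $u_j\asymp1$, $Z_j\asymp1$ and

$$\chi^2(f_0,f_1)=\frac{Z_1^2}{Z_0^2}\operatorname{Var}_{f_1}\Big(\frac{\zeta G}{u_1}\Big)\le C\|\zeta G\|_{L^2[-1,1]}^2. \tag{5.2}$$

By (5.1), $f_1$ belongs to each class under consideration when $L$ is large. It has one defect, at $0$, of order $\alpha'$. We construct $G$ so that $f_0$ has one defect, of order $\alpha$.

*Hölder case.* Let $R=n^{-1/(2\beta+1)}$ and $\delta=R^{\beta-\alpha}$. Let $\zeta(x)=\zeta_0(x/R)$, where $\zeta_0$ is a fixed smooth cutoff supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Put $G=[x]^{\alpha'}-R^\delta[x]^\alpha$. Then $|G|\le1$ on $[-1,1]$, and

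$$u_0=3+\delta R^{\alpha'}Y(x/R)+R^\delta[x]^\alpha,\qquad Y(y)=\frac{1-\zeta_0(y)}\delta\int_\alpha^{\alpha'}[y]^\lambda\log|y|\,d\lambda.$$

Since $\alpha'\le\bar\alpha<\beta$, we have $|Y^{(k)}(y)|\le C(1+|y|)^{\beta-k}$ for $k\le\lceil\beta\rceil$. Also $\delta R^{\alpha'}\le R^\beta$. So the $k$th derivative of the middle term of $u_0$ is at most $C(R+|x|)^{\beta-k}$. Integrating the bound for $k=\lceil\beta\rceil$ shows that this term has bounded $\beta$-Hölder norm on $[-1,1]$.

As $R^\delta\to1$, (5.1) gives $f_0\in\mathcal F(\mathcal H_\beta)$ for large $L$. Furthermore,

$$\|\zeta G\|_2\le\delta R^{\alpha'+1/2}\big\|\log|y|\big\|_{L^2[-1,1]}\le CR^{\beta+1/2}. \tag{5.3}$$

*Gevrey case.* Let $K=\lceil c_0\log n\rceil$, with a small $c_0$ to be fixed, and put

$$R=K^{1-\sigma},\qquad \delta=n^{-1/2}K^{(\sigma+2)(\alpha+1/2)}.$$

Take $F$ from Lemma 5.1, with $E$ the integers of parity $\nu$. Set

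$$G(x)=R^{\alpha'}(\operatorname{sgn}x)^\nu F(|x|/R)=[x]^{\alpha'}-[x]^\alpha+Q_0(x)+[x]^\alpha Q_1(|x|),$$

where

$$Q_0(x)=R^{\alpha'}\sum_{k\in E}e_k(x/R)^k,\qquad Q_1(x)=1-R^\delta+R^\delta\sum_{k<K}e_{\alpha+k}(x/R)^k.$$

For large $n$ we have $1/\rho\le4\log n\le2^K$. So both polynomials are bounded by $\delta C^K$ on the complex disc $|x|\le2R$, with $C$ independent of $c_0$.

If $\sigma=1$, then $R=1$ and we take $\zeta\equiv1$. If $\sigma>1$, we use the standard construction of [12], Theorem 1.3.5. Convolve $\mathbb 1_{[-3R/4,3R/4]}$ with the centred uniform densities on intervals of lengths $\ell_j=c_\sigma\max(j,K)^{-\sigma}$, $j\ge1$. Choose $c_\sigma$ so that $\sum\ell_j\le R/2$. The result $\zeta$ equals $1$ on $[-R/2,R/2]$, vanishes outside $[-R,R]$, and satisfies

$$|\zeta^{(k)}|\le\frac{2^k}{\ell_1\cdots\ell_k}\le C^ke^{\sigma K}k!^\sigma.$$

Here we used $\prod_{j\le k}\max(j,K)\le e^Kk!$.

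Now

$$u_0=\Big\{3-\zeta Q_0+(1-\zeta)\big([x]^{\alpha'}-[x]^\alpha\big)\Big\}+[x]^\alpha\big\{1-\zeta Q_1(|x|)\big\}. \tag{5.4}$$

Apply Cauchy's estimate on discs of radius $R/4$. It bounds the $k$th derivatives of $Q_0$ and $Q_1$ on $[-R,R]$, and of $[x]^{\alpha'}-[x]^\alpha$ on $R/2\le|x|\le1$, by $\delta C^Kk!(4/R)^k$. Moreover $R^{-k}\le(e^Kk!)^{\sigma-1}$. By Leibniz's rule, each of the functions

$$\zeta Q_0,\qquad \zeta(x)Q_1(\pm x),\qquad (1-\zeta)\big([x]^{\alpha'}-[x]^\alpha\big)$$

has $k$th derivative at most $\delta C_1^KC_2^kk!^\sigma$ on $[-1,1]$, for all $k\ge0$. The constants $C_1,C_2$ do not depend on $c_0$.

Fix $c_0$ so that $\delta C_1^K\to0$. Then $|\zeta G|\le1+o(1)$. By (5.4) and (5.1), $f_0\in\mathcal F(\mathcal G_\sigma)$ for large $L$. By Lemma 5.1,

$$\|\zeta G\|_{L^2[-1,1]}\le\sqrt2R^{\alpha'+1/2}\|F\|_2\le C\delta(RK^{-3})^{\alpha+1/2}=Cn^{-1/2}. \tag{5.5}$$

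*Proof of (i).* In both cases (5.2), (5.3) and (5.5) give $n\chi^2(f_0,f_1)\le C$. The laws of the two samples therefore have bounded $\chi^2$ divergence. So the sum of the error probabilities of any test between them is bounded below ([17], Theorem 2.2). By Theorem 2.4, $s_p^*(f_1)-s_p^*(f_0)=\delta\asymp r_n(\alpha_0)$. This proves (i).

*Proof of (ii).* We use the constrained risk argument of [2, 14]. Repeat the Hölder construction with $R=(\epsilon'\log n/n)^{1/(2\beta+1)}$. Then $\delta\asymp r_{n/\log n}(\alpha_0)$ and $(1+\chi^2(f_0,f_1))^n\le n^{C\epsilon'}$.

Let $B_n=\{|\hat s-s_p^*(f_1)|\ge\delta/2\}$. Since $f_1\in\mathcal F_n(\mathcal H_{\beta'},\alpha_0)$, Markov's inequality gives $\mathrm P_{f_1}(B_n)=O(n^{-\epsilon})$. By the Cauchy–Schwarz inequality,

$$\mathrm P_{f_0}(B_n)^2=O(n^{C\epsilon'-\epsilon}),$$

which tends to zero for small $\epsilon'$. Thus under $f_0$ the error is at least $\delta/2$ with probability tending to one. □

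## 6. Edge of the support case

It was suggested in [6] that smoothness be examined near an edge of the support. There only one function in (1.2) is unknown, and the variance is smaller when the density vanishes at the edge. Both facts change the power of the logarithm.

Let $\mathcal E_\sigma$ consist of the densities in $\mathcal F(\mathcal G_\sigma)$ which vanish to the left of $a_1$ and have $g_0=g_-=0$ at $a_1$. The smoothness parameter near the edge is then $\alpha_1+1/p$, and the extreme value index of the left tail is $-1/(\alpha_1+1)$. Put

$$\rho_n(\alpha)=n^{-1/2}(\log n)^{(\sigma+1)(\alpha+1)/2}.$$

**Theorem 6.1.** *There is an estimator with $\mathbf E|\hat\alpha_1-\alpha_1|\le C\rho_n(\alpha_1)$ for all $f\in\mathcal E_\sigma$ and all large $n$. If $L$ is sufficiently large, then for every $\alpha_0\in[0,\bar\alpha]$ the minimax risk for $\alpha_1$ over $\{f\in\mathcal E_\sigma:|\alpha_1-\alpha_0|\le1/\log n\}$ is of order $\rho_n(\alpha_0)$.*

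*Proof.* For the upper bound, keep Step 1 and take the leftmost cluster. In Step 2 use the single kernel $\nu=+$, with

$$K=\lceil\log n\rceil,\qquad h=\min\big(\Delta,(eL)^{-1}\big)K^{-\sigma-1}.$$

Write $(a,\alpha)=(a_1,\alpha_1)$. In the proof of Lemma 3.2, orthogonality to polynomials was used only to remove $g_0$, which is now zero. The kernel is supported in $[0,K^2]$, and $K^2h\le\Delta$. So (3.3) and (3.4) hold with

$$\varepsilon(h)=(LK^{\sigma+1}h)^K\le1/n,\qquad D_+=c_+U_+,\qquad |D_+|\asymp1.$$

The proof of Proposition 4.1 uses only these two estimates, Lemma 2.3 and Lemma 3.1(a). It gives, outside an event of probability $O(n^{-2})$,

$$|\hat\alpha_1-\alpha|\le Ch^{-\alpha-1/2}\big(|\xi_+|+n^{-(1+\kappa)/2}\big).$$

Since $f(a+x)\le Lx_+^\alpha$ near the edge,

$$n\,\mathbf E\xi_+^2\le Lh^\alpha\int_0^\infty v_{+,\alpha}(y)^2y^\alpha\,dy\le Ch^\alpha.$$

The scale $h$ is of the order of a power of $\log n$, so the other terms are negligible. The risk is $O(n^{-1/2}h^{-(\alpha+1)/2})=O(\rho_n(\alpha))$.

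For the lower bound, take $\alpha$, $K$, $R$ and $\zeta$ as in the Gevrey case of Theorem 5.2. Put $\delta=n^{-1/2}K^{(\sigma+1)(\alpha+1)/2}$ and $\alpha'=\alpha+\delta$. Apply Lemma 5.1 with $E=\emptyset$ to the exponents $\alpha/2$ and $\alpha'/2$. For $x>0$ let

$$G(x)=R^{\alpha'/2}F(x/R)=x^{\alpha'/2}-x^{\alpha/2}+x^{\alpha/2}Q_1(x).$$

As before, $|Q_1|\le\delta C^K$ on the disc $|x|\le2R$. Define $f_j=(1-x^2)_+^{m_0}u_j^2/Z_j$, where

$$u_1=x_+^{\alpha'/2},\qquad u_0=u_1-\zeta G\,\mathbb 1_{\{x>0\}}=x_+^{\alpha/2}\big\{1-\zeta Q_1+(1-\zeta)(|x|^{\delta/2}-1)\big\}.$$

The estimates following (5.4) show that, for small $c_0$, the expression in braces differs from $1$ by a function whose $k$th derivative is at most $o(1)C^kk!^\sigma$, uniformly in $k$. Hence $f_0,f_1\in\mathcal E_\sigma$ for large $L$, with edge orders $\alpha$ and $\alpha'$. Their Hellinger distance satisfies

$$\|\sqrt{f_0}-\sqrt{f_1}\|_2\le C\|\zeta G\|_{L^2[0,1]}\le C\delta(RK^{-2})^{(\alpha+1)/2}=Cn^{-1/2}.$$

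The two-point bound ([17], Theorem 2.2) gives a risk of at least $c\delta\asymp\rho_n(\alpha_0)$. □
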